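# Optimal Reweighting of Random Projections for Sparse Sliced Inverse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projection methods for sparse sliced inverse regression examine $k$ of the $p$ covariates at a time and use one round of projections to reweight the next. We determine what $R$ rounds can achieve under correlated covariates, when each projection is evaluated on its own sample. If the covariance has condition number at most $\kappa$ and the number of projections is superlinear but subquadratic in $p$, the minimax correlation loss converges to exactly $\mathsf T_R\{(\kappa+1)/(\kappa-1)\}^{-2}$, where $\mathsf T_R$ is the Chebyshev polynomial. If the covariance is arbitrary and $s$ covariates are active, $p^{s/R+O(1)}$ projections are necessary and sufficient. One round therefore requires exhaustive search, whereas order $s$ rounds need only polynomially many projections and no eigenvalue condition. With slightly more rounds, arbitrary collinearity costs only a quadratic burn-in.

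## 1 Introduction

Sufficient dimension reduction looks for a matrix $\beta\in\mathbb R^{p\times d}$, with $d$ as small as possible, such that a response $Y$ depends on the covariates $X\in\mathbb R^p$ only through $\beta^\top X$. Sliced Inverse Regression (SIR; Li, 1991) finds the span of $\beta$, called the central subspace, from a generalized eigenvalue problem. For large $p$ one assumes that $\beta$ has at most $s$ nonzero rows. Penalized estimators are then rate optimal under eigenvalue conditions on $\Sigma=\mathrm{Cov}(X)$ (Lin et al., 2019; Tan et al., 2020).

Zhang, Wu and Chen (2023), building on Gataric et al. (2020), proposed instead to solve many $k$-dimensional SIR problems in parallel, on random sets of covariates. Their bound is stated for $\Sigma$ with bounded eigenvalues and needs of order $p^2\log p$ projections. In their simulations a second, reweighted round helps markedly, yet their bound for two rounds is the same as for one. This raises two questions about the whole approach. What is a round of reweighting worth? Can low-dimensional projections handle a general covariance at all?

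In this paper, we answer both questions for all procedures that learn about the distribution through $k$-dimensional projections. To summarize the results, take $s$ and $k$ at most polylogarithmic in $p$.

1. **Bounded condition number.** Let $s>R$, and let the number of projections lie between $p$ and $p^2$, up to logarithmic factors. The minimax loss of $R$ rounds tends to $\mathsf T_R\{(\kappa+1)/(\kappa-1)\}^{-2}$, and a polynomial-time algorithm attains this limit. So no fixed number of rounds is consistent below the quadratic budget.
2. **Arbitrary covariance.** The number of projections needed is $p^{a+o(1)}$, where
$$\max\{2,\lceil s/R\rceil\}\ \le\ a\ \le\ 2+(s-2)/R .$$
The second round roughly halves the exponent, and order $s$ rounds make it a constant.
3. **Optimal rate.** With polylogarithmically many rounds, the risk under arbitrary covariance stays above $1/2$ until about $p^2$ projections have been used. After that it matches the risk under independent covariates, up to logarithmic factors.

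The upper bound in item 2 is the least expected. Under an arbitrary covariance, $\beta^\top X$ may be a tiny residual left after $s$ covariates almost cancel. No fixed entrywise accuracy for $\Sigma$ reveals such a residual, and about $p^s$ sets could hide it. We show that $m$ random projections nevertheless determine all but an $O(p^2/m)$ fraction of the others to *relative* accuracy, and that the data certify which ones. The next round is spent on the rest.

**Related literature.** Iteration is a standard remedy for correlation in variable screening (Fan and Lv, 2008; Tian and Feng, 2023). Our observation model is that of learning with limited attribute observation (Ben-David and Dichterman, 1998). Guarantees for regression in that model depend on the norm of the coefficients (Cesa-Bianchi et al., 2011; Hazan and Koren, 2012; Foster et al., 2016) or on restricted eigenvalues (Kale et al., 2017; Murata and Suzuki, 2018). Risebrow and Berrett (2026) treat non-adaptive patterns of missing covariates. We know of no earlier polynomial bound free of both kinds of condition, and of no earlier determination of the number of rounds. Limited adaptivity has been studied for other problems, for example by Agarwal et al. (2017).

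Several of our tools are borrowed. The Chebyshev constant and its extremal matrix come from the theory of Krylov methods (Greenbaum, 1979; Nemirovsky, 1992). Cook et al. (2007) used Krylov sequences for dimension reduction. Our lower bounds are in the spirit of pointer chasing (Nisan and Wigderson, 1993). Resampling unresolved constraints is Clarkson's (1995) method for linear programming, whose round complexity was studied by Assadi et al. (2019). Lemma 2 is the exchangeability argument of Gärtner and Welzl (2001) and Cohen et al. (2015).

**Notation.** Write $[p]=\{1,\dots,p\}$. For $S\subseteq[p]$, $X^{(S)}$ is a subvector, $\Gamma_S$ is a principal submatrix, and $P_S$ is the coordinate projection. The row support of a matrix $B$ is $\mathrm{supp}(B)$, its $d$th singular value is $\sigma_d(B)$, and $\|B\|_\Sigma=\|\Sigma^{1/2}B\|_{\rm F}$. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. Unless stated otherwise, $C$ and $c$ depend only on the constants $H_0$ and $\lambda$ of Section 2.1.

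**Organization of the paper.** Section 2 gives the model and two algorithms. Section 3 states the upper and lower bounds. Section 4 refines the second algorithm to obtain the optimal rate, and Section 5 discusses the number of rounds. Section 6 concludes. Proofs are in the Appendix.

## 2 Method

### 2.1 Sparse SIR revisited

Let $X\sim\mathcal N_p(0,\Sigma)$, and let the sliced response $Y$ take values in $[H]$. Put $y=(\mathbf 1\{Y=h\})_{h\in[H]}$, $p_h=\mathbb P(Y=h)$ and $m_h=\mathbb E[X\mathbf 1\{Y=h\}]$. SIR uses the generalized eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the pair $(\sum_h m_hm_h^\top/p_h,\ \Sigma)$.

Fix $H_0\ge2$ and $\lambda\in(0,1/4]$. We take $H\le H_0$ and $d$ as known, and impose the following conditions.

- **(A1)** $Y$ is independent of $X$ given $\beta^\top X$, where $\beta$ has rank $d$ and $|\mathrm{supp}(\beta)|\le s$.
- **(A2)** $\lambda_d\ge\lambda$ and $\min_h p_h\ge\lambda$.
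- **(A3)** $I_p\preceq\Sigma\preceq\kappa I_p$. For $\kappa=\infty$ we require only that $\Sigma$ be positive definite.

Let $\Theta=\Sigma^{-1}(m_1,\dots,m_H)$, the minimizer of $\mathcal R(B)=\mathbb E\|y-B^\top X\|_2^2$. Normalize $\beta^\top\Sigma\beta=I_d$. Since $\mathbb E(X\mid\beta^\top X)=\Sigma\beta\beta^\top X$, we have $\Theta=\beta F$ with $F=\beta^\top(m_1,\dots,m_H)$. Condition (A2) gives $FF^\top\succeq\lambda F\,\mathrm{diag}(p_h^{-1})F^\top\succeq\lambda^2I_d$. Thus
$$\mathrm{span}(\Theta)=\mathrm{span}(\beta),\qquad \|\Theta\|_\Sigma\le1,\qquad \sigma_d(\Sigma^{1/2}\Theta)\ge\lambda. \tag{2.1}$$

We use the correlation loss $L(\hat\beta,\beta)$. It is the mean squared sine of the $d$ principal angles between the two spans, in the inner product given by $\Sigma$. For a $p\times H$ matrix $B$, let $\mathrm{Top}(B,G)$ be $B$ multiplied by the $d$ leading eigenvectors of $B^\top GB$.

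An **$(R,N,n)$ procedure** works in $R$ rounds. At the start of each round it chooses a list of sets $S\subseteq[p]$ with $|S|\le k$, called projections. The choice may be random and may depend on everything seen in earlier rounds. For each projection the procedure receives $n$ new independent copies of $(Y,X^{(S)})$. It uses at most $N$ projections in total, and its computation is unrestricted. We assume $2\le k\le p$ and define
$$\mathfrak M_\kappa(R,N,n)=\inf_{(R,N,n)\text{ procedures}}\ \sup_{\text{(A1)–(A3)}}\ \mathbb E\,L(\hat\beta,\beta).$$

### 2.2 An estimator for well-conditioned covariance

For $1<\kappa<\infty$, put
$$\tau=\mathsf T_R\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-1},\qquad f_R(x)=\tau\,\mathsf T_R\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)=1-\sum_{r=1}^Rc_rx^r .$$
Then $|f_R|\le\tau<1$ on $[1,\kappa]$. Each round below multiplies by $\Sigma$ once and keeps a list of important covariates. Earlier rounds add far more covariates to the list than later ones, which makes the truncation harmless.

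**Algorithm 1.** Given an integer $K\ge2$, let $l_r=sK^{R+1-r}$ and $U_0=\emptyset$. A block is a set of at most $\lfloor k/2\rfloor$ indices, and sets are split into as few blocks as possible. For $r=1,\dots,R$:

1. If $r=1$, project on each block of $[p]$ and estimate $M_1=(m_1,\dots,m_H)$ by sample means. If $r>1$, project on the union of each block of $[p]$ with each block of $U_{r-1}$, and estimate $M_r=\Sigma V_{r-1}$ from the sample cross-moments. Call the estimate $\hat M_r$.
2. Form $U_r$ by adding to $U_{r-1}$ the indices of the $\min(l_r,p)$ rows of $\hat M_r$ with largest norm. Set $V_r=P_{U_r}\hat M_r$.

Output $\hat\beta=\mathrm{Top}(\sum_rc_rV_r,\ I_p)$.

### 2.3 An estimator for general covariance

The second algorithm solves a more general problem. Let $W\in\mathbb R^q$ have second moment matrix $\Gamma\succ0$, and let $\mathcal F$ be a family of subsets of $[q]$. The aim is to estimate every $\Gamma_S$, $S\in\mathcal F$, to relative accuracy while observing only a few of these sets.

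For a symmetric $q\times q$ matrix $\Delta$ and a positive definite $G$, write
$$\|\Delta\|_{S,G}=\|G^{-1/2}\Delta_SG^{-1/2}\|_{\rm F}.$$
Given projections $S_1,\dots,S_m$ with weight matrices $G_1,\dots,G_m$, put
$$\|\Delta\|_{\mathcal D}^2=\sum_{i=1}^m\|\Delta\|_{S_i,G_i}^2.$$
The leverage $\mathrm{lev}(S,G)\in[0,\infty]$ is the least $t$ such that $\|\Delta\|_{S,G}\le t\|\Delta\|_{\mathcal D}$ for all $\Delta$. Given sample second moment matrices $\Gamma_i'$ of $W^{(S_i)}$, the *pooled fit* is any
$$\hat\Gamma\in\arg\min_{A=A^\top}\ \sum_{i=1}^m\big\|G_i^{-1/2}(\Gamma_i'-A_{S_i})G_i^{-1/2}\big\|_{\rm F}^2. \tag{2.2}$$

**Algorithm 2.** Given $m$, start with $\mathcal U=\mathcal F$. In rounds $1,\dots,R-1$, as long as $\mathcal U\ne\emptyset$:

1. Draw $S_1,\dots,S_m$ independently and uniformly from $\mathcal U$. Let $G_i$ and $\Gamma'_i$ be the second moment matrices of the two halves of the sample on $S_i$.
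2. Compute the pooled fit $\hat\Gamma$.
3. For every $S\in\mathcal U$ with $\hat\Gamma_S\succ0$ and $\mathrm{lev}(S,\hat\Gamma_S)\le4$, store $\hat\Gamma[S]=\hat\Gamma_S$ and remove $S$ from $\mathcal U$.

In round $R$, observe each remaining $S$ and store its sample second moment matrix as $\hat\Gamma[S]$. The algorithm fails if more than $m$ sets remain for round $R$, or if some $G_i$ is singular.

Step 3 is the reweighting. It gives weight zero to the projections whose outcome can already be inferred.

For sparse SIR with $k\ge s$, take $W=(X,y)$. Split $[p]$ into groups of size $\lfloor k/s\rfloor$, the last possibly smaller. Let $\mathcal F$ consist of all unions of $s$ groups, each together with the coordinates of $y$. Then
$$|\mathcal F|\le\min\{p^s,(11p/k)^s\},$$
and some member of $\mathcal F$ contains $\mathrm{supp}(\beta)$.

If $\mathrm{supp}(B)\subseteq S$, then $\mathcal R(B)$ is a function of $\Gamma_S$. Substituting $\hat\Gamma[S]$ gives an estimate $\hat{\mathcal R}_S(B)$. Let $(\hat S,\hat\Theta)$ minimize $\hat{\mathcal R}_S(B)$, and output $\mathrm{Top}(\hat\Theta,\hat\Sigma)$, where $\hat\Sigma$ is the $X$-block of $\hat\Gamma[\hat S]$ padded with zeros. This last step is a generalized eigenvalue problem on $\hat S$.

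## 3 Theoretical analysis

### 3.1 Upper bound for well-conditioned covariance

**Theorem 1.** *Fix $R$, $\kappa\in(1,\infty)$ and $\varepsilon>0$. There are $K$ and $C$, depending only on $(R,\kappa,\varepsilon,H_0,\lambda)$, such that Algorithm 1 uses at most $Cp(s+k)/k^2$ projections and, under (A1)–(A3) with $n\ge Cs\log p$,*
$$\mathbb P\{L(\hat\beta,\beta)\le\tau^2+\varepsilon\}\ge1-1/p .$$

**Remark 1.** The proof also applies when all projections in a round share the same $n$ observations. Theorem 1 therefore holds for an ordinary data set with $Rn=O(s\log p)$ complete observations.

### 3.2 Upper bound for general covariance

The main step does not involve the SIR model.

**Proposition 1.** *Suppose $\|u^\top W\|_{\psi_2}\le K_0(u^\top\Gamma u)^{1/2}$ for all $u$, and all sets in $\mathcal F$ have size at most $k$. Let $\eta,\delta\in(0,1/2]$. In each case below, $R$ rounds of at most $m$ projections give, with probability at least $1-\delta$,*
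$$(1-\eta)\Gamma_S\preceq\hat\Gamma[S]\preceq(1+\eta)\Gamma_S\qquad\text{for all }S\in\mathcal F. \tag{3.1}$$
*Here $n_0=Ck\{k^2+\log(Rm|\mathcal F|/\delta)\}/\eta^2$, and $C$ depends only on $K_0$.*

*(a) For arbitrary $\Gamma\succ0$, use Algorithm 2 with $n\ge n_0$ and $m=\lceil(2q^2)^{1-1/R}(2|\mathcal F|/\delta)^{1/R}\rceil$.*

*(b) If $c_0I\preceq\Gamma\preceq c_0\kappa I$ with $c_0$ and $\kappa$ known, use the variant in Section 7.2 with $n\ge\kappa^{2/R}n_0$ and $m=4q^2\lceil\log_2(2|\mathcal F|)\rceil$.*

**Theorem 2.** *Let $k\ge s$, $\varepsilon\in(0,1)$ and $n_1=Ck^3\log(pR/\varepsilon)/\varepsilon^2$.*

*(a) $\mathfrak M_\infty(R,N,n)\le\varepsilon$ whenever $n\ge n_1$ and*
$$N\ \ge\ CRp^2\Big\{\frac{(11p/k)^s}{\varepsilon p^2}\Big\}^{1/R}.$$

*(b) For finite $\kappa$, $\mathfrak M_\kappa(R,N,n)\le\varepsilon$ whenever $n\ge\kappa^{2/R}n_1$ and $N\ge CRp^2s\log p$.*

No feature of $\Sigma$ enters part (a), even through a logarithm. There is also no condition on the sizes of the nonzero rows of $\beta$.

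### 3.3 Lower bound

**Theorem 3.** *Let $1<\kappa<\infty$, $R<s\le p$ and $g=\lfloor p/(R+1)\rfloor$. For every $n$,*
$$\mathfrak M_\kappa(R,N,n)\ \ge\ \tau^2-3\sqrt{\kappa/g}-Nk^2/g^2 .$$
*This remains true if each projection reveals the exact law of $(Y,X^{(S)})$.*

The last sentence covers every $R$-round ensemble run on population matrices, whatever its importance scores and selection rules. Theorems 1 and 3 together give the exact limit.

**Corollary 1.** *Fix $R$ and $\kappa\in(1,\infty)$, and let $p\to\infty$ with $s>R$. If $n\gg s\log p$ and $p(s+k)/k^2\ll N\ll p^2/k^2$, then*
$$\mathfrak M_\kappa(R,N,n)\ \longrightarrow\ \mathsf T_R\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2}.$$

The next theorem is the converse to Theorem 2.

**Theorem 4.** *Let $s\ge2$ and $p\ge\max(20,2s)$. Then $\mathfrak M_\kappa(R,N,n)\ge1/2$ in each of the following cases.*

*(a) $R<s$, $\ N\le\dfrac1{10s}\Big(\dfrac p{2k}\Big)^{\lceil s/R\rceil}$ and $Nn\le\dfrac{\kappa^{1/R}}{5000s^2}$. The last condition is void if $\kappa=\infty$.*

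*(b) $\kappa=\infty$ and $N\le\frac1{10}\{p/(2k)\}^2$, for any $R$ and $n$.*

*(c) $\kappa=\infty$ and $k<s$, for any $R$, $N$ and $n$.*

**Corollary 2.** *Fix $s\ge2$, $R$ and $\varepsilon\in(0,1/2)$. Let $p\to\infty$ with $s\le k=p^{o(1)}$ and $n\ge n_1$. The least $N$ with $\mathfrak M_\infty(R,N,n)\le\varepsilon$ satisfies*
$$\max\{2,\lceil s/R\rceil\}-o(1)\ \le\ \frac{\log N}{\log p}\ \le\ 2+\frac{s-2}R+o(1).$$

The two exponents coincide for $R=1$ and in the limit $R\to\infty$. Both always lie in $[s/R,\ s/R+2]$.

## 4 Improved algorithm

Once Algorithm 2 has learned $\Sigma$ on all sparse vectors to constant relative accuracy, we can take Newton steps on $\mathcal R$. A gradient has $O(p)$ entries rather than $O(p^2)$, so these steps are much cheaper than the first stage. Section 7.5 gives the details.

**Theorem 5.** *Let $s\ge2$, $p\ge5$ and $\ell=\log(pNn)$.*

*(a) If $k\ge3s$, $R\ge Cs\ell$, $N\ge Cp^2s\ell$ and $n\ge Cs^3\ell$, then*
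$$\mathfrak M_\infty(R,N,n)\le C\,\frac{p\,s\,\ell^2}{Nn}.$$

*(b) For all $R,N,n$, even if $\Sigma=I_p$ is known,*
$$\mathfrak M_1(R,N,n)\ge\frac1{32}\min\Big\{1,\frac{p-1}{8kNn}\Big\}.$$

The two bounds differ by a factor $O(ks\ell^2)$. By Theorem 4(b), the requirement $N\gtrsim p^2$ is necessary up to factors of the same kind.

## 5 Choice of the number of rounds

Below the quadratic budget, Corollary 1 gives the value of each round. For $\kappa=9$, the limiting risks after one to four rounds are $0.64$, $0.22$, $0.061$ and $0.016$. For large $\kappa$ and $s$ and small $\varepsilon$, loss $\varepsilon$ takes about $\frac14\sqrt\kappa\log(4/\varepsilon)$ rounds. Just above the quadratic budget, Theorem 2(b) shows that $O(\log\kappa)$ rounds suffice, with $n$ of order $n_1$.

The bounds also determine the total number of observations for every $\kappa$ and $R$. Let $2\le s\le k\le\sqrt p$ with $p$ large, and let $M^*$ be the least $Nn$ for which $\mathfrak M_\kappa(R,N,n)\le1/100$. Then
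$$\log M^*\ \asymp\ \log p+\frac{\min\{s\log p,\ \log\kappa\}}R .$$
For the upper bound, apply Theorem 2 with $\min\{R,\lceil s\log p\rceil\}$ rounds. For the lower bound, Theorem 5(b) gives $\log M^*\ge c\log p$, which suffices if $R\ge s$. If $R<s$, Theorem 4(a) also gives $\log M^*\ge c\min\{s\log p,\log\kappa\}/R-C\log p$, and a convex combination of the two inequalities proves the claim.

## 6 Discussion

We have shown that under correlated covariates, reweighting determines what a projection method can estimate. Proposition 1 applies to any sub-Gaussian vector, so it can also serve sparse principal component and canonical correlation analysis.

Three limitations remain. First, Algorithm 2 saves observations rather than time, since Step 3 scans $\mathcal F$. Efficient sparse regression under arbitrary covariance is a separate problem even with complete data (Chandrasekaran et al., 2025). Second, Theorem 4 needs separate samples for separate projections. If all projections are computed exactly from one data set, $p^2$ of them give the whole sample covariance matrix. Third, Corollary 2 leaves an additive gap of less than two in the exponent.

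## 7 Appendix

We use the following facts from Vershynin (2018, Chapters 2 and 4).

- The $\psi_1$ norm of a product is at most the product of the $\psi_2$ norms.
- (Bernstein.) If $\xi_i$ are independent and centered with $\|\xi_i\|_{\psi_1}\le b_i$, then $|\sum_i\xi_i|\le C\{(x\sum_ib_i^2)^{1/2}+x\max_ib_i\}$ with probability at least $1-2e^{-x}$.
- The unit sphere in dimension $t$ has a $1/2$-net of size at most $5^t$. The norm of a linear functional is at most twice its maximum on this net.
- Under the assumption of Proposition 1, $C(k+x)/\eta^2$ observations give a sample second moment matrix between $(1-\eta)\Gamma_S$ and $(1+\eta)\Gamma_S$ with probability at least $1-2e^{-x}$.

The lemmas are proved in Section 7.6.

### 7.1 Proof of Theorem 1

**Lemma 1.** *Let $\Theta^*$ have rank $d$, with $\sigma_d(\Sigma^{1/2}\Theta^*)\ge\sigma$ and $\|\hat\Theta-\Theta^*\|_\Sigma\le e\le\sigma/2$. Suppose $a^{-1}\|v\|_\Sigma^2\le v^\top Gv\le a\|v\|_\Sigma^2$ on $\mathrm{span}(\hat\Theta)$. Then every principal angle between $\mathrm{Top}(\hat\Theta,G)$ and $\Theta^*$ has sine at most $2ae/\sigma$.*

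Put $V_0=\Theta$, so that $M_r=\Sigma V_{r-1}$ for all $r\ge1$ and $\|V_0\|_{\rm F}\le1$. Let $\zeta_r$ be the largest row norm of $\hat M_r-M_r$.

For $r>1$, condition on the earlier rounds and let $v$ be a column of $V_{r-1}$. The estimate of $(\Sigma v)^{(j)}$ is a sum, over the blocks $J$ of $U_{r-1}$, of independent sample means of $X^{(j)}v^{(J)\top}X^{(J)}$. These variables have $\psi_1$ norm at most $C\kappa\|v^{(J)}\|_2$. In the setting of Remark 1, the estimate is a single sample mean of $X^{(j)}v^\top X$. For $r=1$ the summands are sub-Gaussian. In all cases Bernstein's inequality gives, with probability at least $1-1/p$,
$$\zeta_r\le C'(1+\|V_{r-1}\|_{\rm F})\sqrt{\log p/n}\le(1+\|V_{r-1}\|_{\rm F})/\sqrt{Kl_1},\qquad r\in[R].$$
The second inequality holds when the constant in $n\ge Cs\log p$ is large enough.

Let $U=U_R\cup\mathrm{supp}(\beta)$ and $\bar\Sigma=P_U\Sigma P_U$. By the choice of $l_r$, we have $|U_r|\le2l_1$ and $|U\setminus U_r|\le2l_r/K$. A row of $M_r$ with index outside $U_r$ has norm at most $\|M_r\|_{\rm F}/\sqrt{l_r}+2\zeta_r$. Since
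$$V_r-\bar\Sigma V_{r-1}=P_{U_r}(\hat M_r-M_r)-P_{U\setminus U_r}M_r,$$
we obtain
$$\|V_r-\bar\Sigma V_{r-1}\|_{\rm F}\le4\zeta_r\sqrt{l_1}+\sqrt{2/K}\,\kappa\|V_{r-1}\|_{\rm F}\le\frac{6\kappa(1+\|V_{r-1}\|_{\rm F})}{\sqrt K}.$$
By induction, $\|V_r-\bar\Sigma^r\Theta\|_{\rm F}\le C_1/\sqrt K$. Hence $\sum_rc_rV_r$ is within $C_2/\sqrt K$ of $\Theta^*=\Theta-f_R(\bar\Sigma)\Theta$ in the norm $\|\cdot\|_\Sigma$. Here $C_1$ and $C_2$ depend only on $R$ and $\kappa$.

The spectrum of $\Sigma_U$ lies in $[1,\kappa]$. So $\|f_R(\bar\Sigma)v\|_\Sigma\le\tau\|v\|_\Sigma$ for every $v$ supported on $U$. By (2.1), $\Theta^*$ has rank $d$ and $\sigma_d(\Sigma^{1/2}\Theta^*)\ge(1-\tau)\lambda$. Moreover, its principal angles with $\beta$ have sine at most $\tau$.

Now apply Lemma 1 with $a=\kappa$. The largest sine is a metric on $d$-dimensional subspaces, so $L(\hat\beta,\beta)\le\{\tau+O(K^{-1/2})\}^2$, and we choose $K$ large. Each round uses at most $(6p/k)(1+6l_1/k)$ projections. $\square$

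### 7.2 Proofs of Proposition 1 and Theorem 2

**Lemma 2.** *Let $Q_0,\dots,Q_m$ be i.i.d. positive semidefinite quadratic forms on a space of dimension $D$. Then $Q_0\le Q_1+\dots+Q_m$ with probability at least $1-2D/(m+1)$.*

**Lemma 3.** *In the setting of Proposition 1, fix $S_1,\dots,S_m\in\mathcal F$ and $G_i\succeq\Gamma_{S_i}/2$, and let $\rho,\delta'\in(0,1)$. Let the $\Gamma_i'$ be computed from independent samples of size $n'\ge Ck\{k^2+\log(|\mathcal F|/\delta')\}/\rho^2$. With probability at least $1-\delta'$, the pooled fit satisfies*
$$\|\hat\Gamma-\Gamma\|_{S,G}\le\rho\,\mathrm{lev}(S,G)\qquad\text{for all }S\in\mathcal F\text{ and all }G\succ0 .$$

Uniformity in $G$ is what permits the data-dependent choice $G=\hat\Gamma_S$. We also use two elementary facts:
$$G\succeq tG'\ \Rightarrow\ \|\Delta\|_{S,G}\le t^{-1}\|\Delta\|_{S,G'},\qquad \pm\Delta_S\preceq\|\Delta\|_{S,G}\,G. \tag{7.1}$$

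**Proposition 1(a).** Call a round $r<R$ good if $\Gamma_{S_i}/2\preceq G_i\preceq2\Gamma_{S_i}$ for all $i$, and the conclusion of Lemma 3 holds with $\rho=\eta/8$. Call round $R$ good if all sets observed in it satisfy (3.1). Lemma 3 applies conditionally on the $S_i$ and $G_i$. Hence all rounds are good with probability at least $1-\delta/2$.

*Stored matrices are accurate.* If $S$ is removed in a good round, then $\|\hat\Gamma-\Gamma\|_{S,\hat\Gamma_S}\le4\rho=\eta/2$. By (7.1), $\pm(\hat\Gamma_S-\Gamma_S)\preceq(\eta/2)\hat\Gamma_S$. This implies (3.1) for $S$.

*Most sets are removed.* Define $Q_S(\Delta)=\|\Delta\|_{S,\Gamma_S}^2$, a quadratic form on a space of dimension at most $q^2$. These forms are unknown to the algorithm, but they are deterministic.

Suppose $Q_S\le\sum_iQ_{S_i}$ in a good round. By (7.1), $\mathrm{lev}(S,\Gamma_S)\le2$. Lemma 3 then gives $\|\hat\Gamma-\Gamma\|_{S,\Gamma_S}\le2\rho\le1/2$, so $\hat\Gamma_S\succeq\Gamma_S/2$. By (7.1) again, $\mathrm{lev}(S,\hat\Gamma_S)\le4$, and $S$ is removed.

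Let $u_r$ equal $|\mathcal U|$ after round $r$ if rounds $1,\dots,r$ are good, and zero otherwise. Applying Lemma 2 conditionally on the earlier rounds gives $\mathbb Eu_r\le(2q^2/m)\mathbb Eu_{r-1}$. Therefore
$$\mathbb Eu_{R-1}\le|\mathcal F|(2q^2/m)^{R-1}\le\delta m/2 .$$
By Markov's inequality, $\mathbb P(u_{R-1}>m)\le\delta/2$. This proves (a).

**Proposition 1(b).** Put $t_r=c_0\kappa^{1-r/R}$. After round $r$ we maintain matrices $G[S]$, $S\in\mathcal F$, such that
$$\tfrac12(\Gamma_S+t_rI)\preceq G[S]\preceq2(\Gamma_S+t_rI).$$
For $r=0$, take $G[S]=t_0I$.

At the start of round $r$, the forms $Q_S=\|\cdot\|^2_{S,G[S]}$ are known. By Lemma 2, any nonempty subfamily has $4q^2$ members, with repetition allowed, whose sum dominates at least half of its forms. Repeat this on the undominated forms, using no data. We obtain at most $m$ sets $S_i$ such that, with weights $G_i=G[S_i]$, we have $\mathrm{lev}(S,G[S])\le1$ for all $S\in\mathcal F$.

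Observe these sets and compute the pooled fit. Lemma 3 with $\rho=\eta/(4\kappa^{1/R})$ and $\delta'=\delta/R$ gives
$$\pm(\hat\Gamma_S-\Gamma_S)\preceq2\rho(\Gamma_S+t_{r-1}I)\preceq\tfrac\eta2(\Gamma_S+t_rI).$$
So the update $G[S]=\hat\Gamma_S+t_rI$ maintains the invariant. After round $R$ we have $t_RI\preceq\Gamma_S$, and $\hat\Gamma[S]=\hat\Gamma_S$ satisfies (3.1). $\square$

**Theorem 2.** We first check the assumption of Proposition 1 for $W=(X,y)$. Let $\xi=u^\top X+w^\top y$. The variable $w^\top y$ takes at most $H$ values. So for $u\neq0$, the bound on the normal density gives
$$\mathbb P\{|\xi|\le\|u\|_\Sigma/(2H)\}\le1/2.$$
Hence $\mathbb E\xi^2\ge\|u\|_\Sigma^2/(8H^2)$. Also $\lambda\|w\|_2^2\le\mathbb E(w^\top y)^2\le2\mathbb E\xi^2+2\|u\|_\Sigma^2$. Therefore
$$c(\|u\|_\Sigma^2+\|w\|_2^2)\le\mathbb E\xi^2\le2(\|u\|_\Sigma^2+\|w\|_2^2).$$
Since $\|\xi\|_{\psi_2}\le C(\|u\|_\Sigma+\|w\|_2)$, the assumption holds with $K_0$ depending only on $H_0$ and $\lambda$. For finite $\kappa$ we also get $cI\preceq\Gamma\preceq2\kappa I$.

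Apply Proposition 1 with $q=p+H$, sets of size at most $k+H$, and $\delta=\varepsilon/2$. On the event (3.1), every $\hat{\mathcal R}_S(B)$ is within a factor $1\pm\eta$ of $\mathcal R(B)$. Thus $(1-\eta)\mathcal R(\hat\Theta)\le(1+\eta)\mathcal R(\Theta)$. As $\mathcal R(\Theta)\le\mathcal R(0)=1$,
$$\|\hat\Theta-\Theta\|_\Sigma^2=\mathcal R(\hat\Theta)-\mathcal R(\Theta)\le4\eta .$$
Take $\eta=c\varepsilon$. Lemma 1 with $a=2$ then gives $L\le\varepsilon/2$, so the risk is at most $\varepsilon$. The stated conditions on $N$ and $n$ follow from the bound on $|\mathcal F|$ in Section 2.3. $\square$

### 7.3 Proof of Theorem 3

All our lower bounds use $d=1$, $H=2$ and $Y=1+\mathbf 1\{Z+\epsilon>0\}$. Here $Z=\beta^\top X\sim\mathcal N(0,1)$, and $\epsilon\sim\mathcal N(0,1)$ is independent of everything else. Then $p_h=1/2$ and $\lambda_1=1/\pi$, so (A2) holds.

We draw a hidden parameter $\omega$, which determines the law $\mathsf P$ of $(Y,X)$ and surrogate laws $\mathsf P_1,\dots,\mathsf P_R$. Let $\mathbb P$ be the joint law of $\omega$ and the run of a procedure. Let $\mathbb Q$ be the corresponding law when round $r$ is answered from $\mathsf P_r$. Depending on $\omega$ and the round, some projections are declared *revealing*.

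**Lemma 4.** *Let $\mathcal K$ be the $\mathbb Q$-expectation of the sum of $n\,\mathrm{KL}(\mathsf P_r^{S}\|\mathsf P^{S})$ over the non-revealing projections used. Here $r$ is the round of $S$, and the superscript denotes the law of $(Y,X^{(S)})$. Then*
$$\mathrm{TV}(\mathbb P,\mathbb Q)\le\mathbb Q(\text{a revealing projection is used})+\sqrt{2\mathcal K}.$$

**Lemma 5.** *There are a symmetric tridiagonal matrix $J$ of order $R+1$ with spectrum in $[1,\kappa]$, and a vector $b$ with $\|b\|_J=1$, such that $Jb$ is a multiple of $e_1$ and $\|b-v\|_J\ge\tau$ for all $v\in\mathrm{span}(e_1,\dots,e_R)$.*

Choose $R+1$ disjoint pools of $g$ covariates. Give each covariate in pool $j$ variance $J_{jj}$, and give the remaining covariates variance one. Draw $i_j$ uniformly from pool $j$, independently over $j$. Let $(X^{(i_1)},\dots,X^{(i_{R+1})})$ have covariance $J$, let all other off-diagonal covariances vanish, and place $b$ on these indices to form $\beta$. Then (A1) and (A3) hold, and $Z$ is correlated with $X^{(i_1)}$ only.

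Under $\mathsf P_r$, keep the law of $(Z,X^{(i_1)},\dots,X^{(i_r)})$ and make all other covariates independent, with unchanged variances. This law depends only on $i_1,\dots,i_r$. Call $S$ revealing in round $r$ if it contains both $i_j$ and $i_{j+1}$ for some $j\ge r$. For any other $S$ we have $\mathsf P_r^S=\mathsf P^S$.

Under $\mathbb Q$, the projections of round $r$ are independent of $i_r,\dots,i_{R+1}$. So each is revealing with probability at most $k^2/g^2$, and $\mathrm{TV}(\mathbb P,\mathbb Q)\le Nk^2/g^2$. The same bound holds if projections return exact laws, since the two runs then coincide until a revealing projection is used.

Under $\mathbb Q$, the output is independent of $i_{R+1}$. Normalize $\|\hat\beta\|_2=1$, so that $\|\hat\beta\|_\Sigma\ge1$, and put $t=|\hat\beta^{(i_{R+1})}|$. Then $\mathbb E_{\mathbb Q}t^2\le1/g$. With $v=(\hat\beta^{(i_1)},\dots,\hat\beta^{(i_R)},0)$, Lemma 5 gives
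$$|\hat\beta^\top\Sigma\beta|=|v^\top Jb|\le\sqrt{1-\tau^2}\,\|v\|_J\le\sqrt{1-\tau^2}\,(\|\hat\beta\|_\Sigma+\sqrt\kappa\,t).$$
Hence $\mathbb E_{\mathbb Q}(1-L)\le(1-\tau^2)(1+\sqrt{\kappa/g})^2$. We may assume $\kappa\le g$, since otherwise the claimed bound is negative. Then $\mathbb E_{\mathbb Q}L\ge\tau^2-3\sqrt{\kappa/g}$. Since $0\le L\le1$, subtracting the total variation distance finishes the proof. $\square$

### 7.4 Proof of Theorem 4

Let $Z$ and all covariates except $X^{(i_0)}$ be independent standard normal, and put
$$X^{(i_0)}=\sum_{j\ne i_0}a_jX^{(j)}+a_ZZ,\qquad a_Z>0. \tag{7.2}$$
Then $Z=\beta^\top X$ with $\mathrm{supp}(\beta)=\{i_0\}\cup\mathrm{supp}(a)$. An estimate with $\hat\beta^{(i_0)}=0$ has loss one. Any other estimate can be scaled so that $\hat\beta^{(i_0)}=1$, and then
$$1-L=\frac{a_Z^2}{a_Z^2+\sum_{j\ne i_0}(\hat\beta^{(j)}+a_j)^2}.$$
So $L<0.9$ forces the sum in the denominator to be below $9a_Z^2$. This gives the following fact.

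$(*)$ Given $i_0$, one estimate has $L<0.9$ for at most one member of any family of vectors $a$ whose pairwise distances are at least $6a_Z$.

We also need that, if $\mathbb Eu^2=w$, then
$$\mathbb E\,\mathrm{KL}\{\mathcal N(\mu,v+w)\,\|\,\mathcal N(\mu+u,v)\}=\frac wv-\frac12\log\Big(1+\frac wv\Big)\le\frac wv. \tag{7.3}$$

**(a)** If $\kappa=\infty$, replace it by a finite value that satisfies the condition on $Nn$. Let $h=\lceil s/R\rceil-1\ge1$, so that $hR+1\le s$. Let $\gamma=(100s/\kappa)^{1/R}$. The condition on $Nn$ gives $Nns\gamma\le1/50$, and in particular $\gamma<1$.

Draw $hR+1$ distinct indices uniformly at random, the first being $i_0$. Split them in order into blocks $B_1,\dots,B_R$ of size $h$ and a singleton $B_{R+1}$. Set
$$a_j^2=\gamma^{r-1}/\nu\quad(j\in B_r\setminus\{i_0\}),\qquad a_Z^2=\gamma^R/(25\nu),$$
taking positive roots, and set $a_j=0$ elsewhere. The constant $\nu\le s$ is chosen so that $X^{(i_0)}$ has variance one.

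The extreme eigenvalues of $\Sigma$ are $1\pm(1-a_Z^2)^{1/2}$. Their ratio is at most $4/a_Z^2\le100s\gamma^{-R}=\kappa$. So (A3) holds after multiplying $X$ by a fixed constant, which changes nothing below.

Under $\mathsf P_r$, replace the terms of (7.2) from $B_{r+1},\dots,B_{R+1}$ by unobserved independent copies. This law depends only on $i_0$ and $B_1,\dots,B_r$. Call $S$ revealing in round $r$ if it contains $B_r$ and meets a later block.

Under $\mathbb Q$, condition on the first $r-1$ blocks and on the projections of round $r$. The remaining indices are still uniform among the unused ones. So each projection is revealing with probability at most $s(2k/p)^{h+1}$, and the total probability is at most $0.1$.

Now let $S$ be non-revealing. If $S$ omits $i_0$ or meets no later block, then $\mathsf P_r^S=\mathsf P^S$. Otherwise $S$ omits some member of $B_r\setminus\{i_0\}$. Condition on $Z$ and the other observed covariates. The two conditional laws of $X^{(i_0)}$ are then as in (7.3), with $v\ge\gamma^{r-1}/\nu$ and $w\le s\gamma^r/\nu$. By data processing, $\mathrm{KL}(\mathsf P_r^S\|\mathsf P^S)\le s\gamma$. Lemma 4 gives
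$$\mathrm{TV}(\mathbb P,\mathbb Q)\le0.1+\sqrt{2/50}=0.3.$$

Under $\mathbb Q$, given the output and the other indices, $B_{R+1}$ is uniform over at least $p/2\ge10$ positions. Different positions give vectors $a$ at distance $5\sqrt2\,a_Z>6a_Z$. By $(*)$, $\mathbb Q(L<0.9)\le0.1$. The risk is therefore at least $0.9(1-0.3-0.1)>1/2$.

**(b)** Draw distinct $i_0,i_1$ uniformly, and let $a_{i_1}=(1-a_Z^2)^{1/2}$ be the only nonzero $a_j$. Under every surrogate, let $X\sim\mathcal N_p(0,I_p)$ be independent of $Z$. Call $S$ revealing if it contains both indices.

A revealing projection is used with $\mathbb Q$-probability at most $N(2k/p)^2\le0.1$. On the other projections the divergence tends to zero as $a_Z\to0$. By $(*)$, $\mathbb Q(L<0.9)\le1/(p-1)$ for small $a_Z$. Lemma 4 gives the claim.

**(c)** Fix $i_0$ and $s-1$ other indices. On these indices take $a=(1+6\omega a_Z,1,\dots,1)$, with $\omega$ uniform on $[20]$. Let every surrogate be the law with $\omega=0$, and let no projection be revealing.

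Every projection omits one of the $s$ indices. So as $a_Z\to0$, the laws of $(Z,X^{(S)})$ for all $\omega$ tend to one nondegenerate Gaussian law, and $\mathcal K\to0$. By $(*)$, $\mathbb Q(L<0.9)\le1/20$. Lemma 4 gives the claim. $\square$

### 7.5 Proof of Theorem 5

**(a)** *First stage.* Apply Proposition 1(a) to $W=X$ and the family of all sets of size $3s$. Take $\eta=0.01$, $\delta=1/(Nn)$ and $\lceil\log(2|\mathcal F|/\delta)\rceil=O(s\ell)$ rounds. Then $m=O(p^2)$, so at most $N/2$ projections are used.

Choose any symmetric $\tilde\Sigma$ that satisfies (3.1) in place of $\Gamma$. On the event (3.1), $\Sigma$ is one such matrix, and every choice obeys
$$\pm(\tilde\Sigma_S-\Sigma_S)\preceq0.03\,\Sigma_S\qquad(|S|\le3s). \tag{7.4}$$

*Design.* Let $t^*=\lceil\log_2(Nn)\rceil$ and $N'=\lfloor N/(2t^*)\rfloor$, so that $N'\ge2p^2$. Let $\mathcal V$ be the set of $2s$-sparse vectors $v$ with $v^\top\tilde\Sigma v\le1$. It is compact and spans $\mathbb R^p$.

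By the theorem of Kiefer and Wolfowitz (1960), there is a probability measure $\pi$ on at most $p^2$ points of $\mathcal V$ such that $u^\top(\sum_v\pi_vvv^\top)^{-1}u\le p$ for all $u\in\mathcal V$. List each $v$ exactly $\lceil N'\pi_v/2\rceil$ times. This gives at most $N'$ vectors $v_i$, and $A=\sum_iv_iv_i^\top$ satisfies $u^\top A^{-1}u\le2p/N'$ on $\mathcal V$.

*Newton steps.* Start from $\Theta_0=0$, and write $e_t=\|\Theta_t-\Theta\|_\Sigma$. Given $\Theta_t$ with at most $s$ nonzero rows, spend one round on the projections $\mathrm{supp}(v_i)\cup\mathrm{supp}(\Theta_t)$.

Let $z_i$ be the sample mean of $(v_i^\top X)(y-\Theta_t^\top X)$. Then $\hat D=A^{-1}\sum_iv_iz_i^\top$ is unbiased for $D=\Sigma(\Theta-\Theta_t)$. Let $\Theta_{t+1}$ minimize
$$\mathrm{tr}\{(B-\Theta_t)^\top\tilde\Sigma(B-\Theta_t)\}-2\,\mathrm{tr}\{(B-\Theta_t)^\top\hat D\}$$
over all $B$ with at most $s$ nonzero rows.

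Fix $E$ with at most $2s$ nonzero rows and $\|E\|_\Sigma=1$. Then
$$\mathrm{tr}\{E^\top(\hat D-D)\}=\sum_i(E^\top A^{-1}v_i)^\top(z_i-\mathbb Ez_i),$$
and
$$\sum_i\|E^\top A^{-1}v_i\|_2^2=\mathrm{tr}(E^\top A^{-1}E)\le\frac{3p}{N'}.$$
Each $z_i$ averages $n$ terms whose $\psi_1$ norm in any unit direction is at most $C(1+e_t)$. Apply Bernstein's inequality conditionally on the past, over nets of total size at most $p^{2s}5^{2sH}$. With probability at least $1-(Nn)^{-2}$, all such $E$ satisfy
$$\mathrm{tr}\{E^\top(\hat D-D)\}\le(1+e_t)\zeta,\qquad \zeta=C\{ps\ell/(N'n)\}^{1/2}\le0.1 .$$

Compare the objective at $\Theta_{t+1}$ and at $\Theta$, and use (7.4) on the union of the three supports. This gives
$$0.97\,e_{t+1}^2\le2e_{t+1}\{(1+e_t)\zeta+0.03\,e_t\},$$
so $e_{t+1}\le e_t/2+3\zeta$. Since $e_0\le1$, we get $e_{t^*}\le(Nn)^{-1}+6\zeta$.

Output $\mathrm{Top}(\Theta_{t^*},\tilde\Sigma)$. By Lemma 1 its loss is at most $Ce_{t^*}^2\le Cps\ell^2/(Nn)$, the first bound being trivial if $e_{t^*}>\lambda/2$. The total failure probability is at most $2/(Nn)$.

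**(b)** Let $\Sigma=I_p$ and $t^2=\min\{1,(p-1)/(8kNn)\}$. Take $Z=(X^{(1)}+tX^{(j)})/\sqrt{1+t^2}$, with $j$ uniform on $\{2,\dots,p\}$. Under every surrogate, replace $X^{(j)}$ in $Z$ by an unobserved independent copy. Let no projection be revealing. Under $\mathbb Q$ the run is independent of $j$.

Apply (7.3) to $Z+\epsilon$ given $X^{(S)}$. The divergence per observation is at most $t^2\mathbf 1\{j\in S\}$. Thus $\mathcal K\le Nnt^2k/(p-1)\le1/8$, and $\mathrm{TV}(\mathbb P,\mathbb Q)\le1/2$.

The squared sine between two different candidates for $\beta$ is at least $t^2/2$. So an estimate has $L<t^2/8$ for at most one $j$, and $\mathbb Q(L<t^2/8)\le1/4$. The risk is at least $t^2/32$. $\square$

### 7.6 Proof of auxiliary lemmas

**Proof of Lemma 1.** By Weyl's inequality, $\sigma_d(\Sigma^{1/2}\hat\Theta)\ge\sigma/2$. So the $d$th eigenvalue of $\hat\Theta^\top G\hat\Theta$ is at least $\sigma^2/(4a)$. A unit vector $w$ in the span of the $d$ leading eigenvectors therefore has $\|\hat\Theta w\|_\Sigma\ge\sigma/(2a)$. On the other hand, $\|\hat\Theta w-\Theta^*w\|_\Sigma\le e$. $\square$

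**Proof of Lemma 2.** Let $Q=\sum_{i=0}^mQ_i$. Pass to the quotient by the kernel of $Q$, and choose a basis in which $Q$ is the identity. If $Q_i\le Q-Q_i$ fails, then $Q_i$ has an eigenvalue above $1/2$, and hence trace above $1/2$. The traces sum to at most $D$, so this happens for at most $2D$ indices $i$. Exchangeability gives the result. $\square$

**Proof of Lemma 3.** Let $\Phi(\Delta)=(G_i^{-1/2}\Delta_{S_i}G_i^{-1/2})_{i\le m}$, so that $\|\Phi(\Delta)\|=\|\Delta\|_{\mathcal D}$. Let
$$\xi=\big(G_i^{-1/2}(\Gamma_i'-\Gamma_{S_i})G_i^{-1/2}\big)_{i\le m}.$$
By (2.2), $\Phi(\hat\Gamma-\Gamma)$ is the orthogonal projection of $\xi$ on the range of $\Phi$.

For $S\in\mathcal F$, let $\mathcal L_S$ be the orthogonal complement of $\Phi\{\Delta:\Delta_S=0\}$ within that range. It is deterministic and has dimension at most $k^2$. Let $\Pi_S$ be the orthogonal projection on $\mathcal L_S$. Then $\Phi(\hat\Gamma-\Gamma)=\Pi_S\xi+\Phi(\Delta')$ for some $\Delta'$ with $\Delta'_S=0$. For every $G$ with finite leverage,
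$$\|\hat\Gamma-\Gamma\|_{S,G}=\|\hat\Gamma-\Gamma-\Delta'\|_{S,G}\le\mathrm{lev}(S,G)\,\|\Pi_S\xi\|.$$

It remains to bound $\|\Pi_S\xi\|$. Fix a unit vector $(A_i)_{i\le m}$ in $\mathcal L_S$. Its inner product with $\xi$ is $1/n'$ times a sum of independent centered terms. For each $i$ there are $n'$ terms, distributed as $Z_i^\top A_iZ_i-\mathbb EZ_i^\top A_iZ_i$ with $Z_i=G_i^{-1/2}W^{(S_i)}$.

Every unit linear form in $Z_i$ has $\psi_2$ norm at most $\sqrt2K_0$. Diagonalizing $A_i$ shows that each such term has $\psi_1$ norm at most $C\sqrt k\|A_i\|_{\rm F}$. By Bernstein's inequality, the inner product is at most $C\sqrt k(\sqrt{x/n'}+x/n')$ with probability at least $1-2e^{-x}$.

Take $x=k^2\log5+\log(2|\mathcal F|/\delta')$, and apply a union bound over the nets of all the spaces $\mathcal L_S$. This gives $\|\Pi_S\xi\|\le\rho$ for all $S\in\mathcal F$. $\square$

**Proof of Lemma 4.** Let $\mathbb Q'$ answer revealing projections from the surrogate and all others from $\mathsf P$. By the chain rule, $\mathrm{KL}(\mathbb Q\|\mathbb Q')=\mathcal K$. Pinsker's inequality gives $\mathrm{TV}(\mathbb Q,\mathbb Q')\le\sqrt{\mathcal K/2}$.

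The laws $\mathbb P$ and $\mathbb Q'$ agree until a revealing projection is used. So $\mathrm{TV}(\mathbb P,\mathbb Q')$ is at most the $\mathbb Q'$-probability of that event. This exceeds its $\mathbb Q$-probability by at most $\sqrt{\mathcal K/2}$. Add the two bounds. $\square$

**Proof of Lemma 5.** For $i=0,\dots,R$, let $x_i=\{\kappa+1-(\kappa-1)\cos(i\pi/R)\}/2$, so that $f_R(x_i)=(-1)^i\tau$. Every polynomial $f$ of degree at most $R$ satisfies
$$f(0)=\sum_iw_if(x_i),\qquad w_i=\prod_{j\ne i}\frac{x_j}{x_j-x_i},$$
and $w_i$ has sign $(-1)^i$. Taking $f=f_R$ shows that the numbers $\mu_i=\tau|w_i|$ sum to one. If $f(0)=1$, then
$$\sum_i\mu_if(x_i)^2\ge\Big(\sum_i\mu_i|f(x_i)|\Big)^2\ge\tau^2. \tag{7.5}$$

Let $\Lambda=\mathrm{diag}(x_i)$ and $b_0=(\sqrt{\mu_i/x_i})_i$, so that $\|b_0\|_\Lambda=1$. By (7.5), $b_0$ is at $\Lambda$-distance at least $\tau$ from $\mathrm{span}(\Lambda b_0,\dots,\Lambda^Rb_0)$.

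The vectors $\Lambda b_0,\dots,\Lambda^{R+1}b_0$ are linearly independent, by the Vandermonde determinant. Orthonormalize them in this order, and let $J$ and $b$ represent $\Lambda$ and $b_0$ in the resulting basis. The matrix $J$ is symmetric and maps $e_j$ into $\mathrm{span}(e_1,\dots,e_{j+1})$ for $j\le R$, so it is tridiagonal. Finally, $Jb$ is a multiple of $e_1$. $\square$
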